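# Nonconvergence and prescribed dynamics of extragradient-type methods for nonconvex polynomial optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In finite dimensions, the gradient projection method with a small constant step converges for every polynomial cost on a box. We show that this Łojasiewicz-type theorem is false in optimal control, even for linear time-invariant systems. Take any polynomial vector field whose forward orbits from some ball are uniformly bounded. We construct a box-constrained control problem with a nonconvex polynomial terminal cost, all of whose stationary controls are bang-bang and globally optimal. From a nonempty open set of initial controls, the cost tends to its minimum while the switching times asymptotically follow a rescaled orbit of the given field. This holds for the gradient projection, extragradient, subgradient extragradient and Tseng methods, with step sizes in a compact subinterval of $(0,1/L)$, where $L$ is a Lipschitz constant of the gradient near the feasible set. The iterates therefore need not converge even weakly. Their cluster set can be a circle, a torus or, for a suitable start of constant-step gradient projection, a copy of the Lorenz attractor. The orbit-following survives inertial and viscosity terms of size $O(1/m)$ when the iteration starts at a sufficiently large index.

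**Keywords:** variational inequality problem; bang-bang control; extragradient method; Łojasiewicz inequality; nonconvergence; travelling wave

**Mathematics Subject Classification:** 47J25, 49J30, 49M05, 65K15, 90C26

## 1. Introduction

Let $H$ be a real Hilbert space, $M\subset H$ a nonempty closed convex set and $G:H\to H$ a mapping. The variational inequality problem asks for $u^\star\in M$ with

$$\langle Gu^\star,u-u^\star\rangle\ge0,\quad\forall u\in M.\tag{1.1}$$

Its solution set is written $VI(M,G)$. The standard projection methods for (1.1) first compute

$$w_m=P_M(s_m-\eta_mGs_m).\tag{1.2}$$

The gradient projection method takes $s_{m+1}=w_m$. The methods of Korpelevich [9], Tseng [18] and Censor et al. [4] take $s_{m+1}$ equal to, respectively,

$$P_M(s_m-\eta_mGw_m),\qquad w_m-\eta_m(Gw_m-Gs_m),\qquad P_{\mathcal T_m}(s_m-\eta_mGw_m),\tag{1.3}$$

where $\mathcal T_m=\{u:\langle s_m-\eta_mGs_m-w_m,u-w_m\rangle\le0\}$. Ofem et al. [11] combined the last of these with a projection and contraction step, two inertial terms and a viscosity term. Their strong convergence theorems concern pseudo-monotone $G$.

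A principal infinite-dimensional application, treated in [11, Section 5], is the control problem

$$\text{minimize } J(u)=\theta(y(t_1))\quad\text{subject to}\quad\dot y=\mathsf Ay+\mathsf Bu,\quad y(t_0)=0,\quad0\le u_i(t)\le1.\tag{1.4}$$

Here $H=L^2$ and $G=\nabla J$. Convergence rates of gradient projection near bang-bang solutions are known under convexity and growth assumptions [5, 14]. In general convex problems norm convergence can fail [8], but weak convergence persists.

Without generalized monotonicity, the usual substitute is analyticity. Bounded gradient trajectories of analytic functions on $\mathbb R^n$ converge [10], and so do many descent algorithms [1, 2]. In particular, for polynomial $\theta$, gradient projection with a small step converges on every piecewise constant discretization of (1.4). Simon [16] extended the theory to elliptic functionals. Scagliotti [15] applied it to analytic control problems with a positive quadratic control cost, a term that is absent from (1.4).

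The Łojasiewicz inequality can fail for analytic functionals on a Hilbert space [7], but this alone does not prevent convergence. The classical nonconvergent gradient trajectories [12, 13] use data that are not analytic. This leads to the following question.

*Do projection and extragradient methods converge, at least weakly, for problem (1.4) whenever the terminal cost is a polynomial?*

We show that they do not, and that their limiting dynamics can be prescribed. Our contributions are as follows.

- From a polynomial vector field with a ball of uniformly bounded forward orbits, we build an explicit multi-input problem (1.4) with nonconvex polynomial $\theta$. Every stationary control is globally optimal and has at most one switch per input.
- For an open set of initial controls, and step sizes bounded away from $0$ and $1/L$, the switching times produced by (1.2)–(1.3) asymptotically follow an exact orbit of the rescaled field (Theorem 3.1).
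- A sextic cost with five inputs already gives a circle of cluster points. Tori and the Lorenz attractor also occur. To our knowledge, no failure of weak convergence was previously known for (1.4) with polynomial or analytic cost.
- The same behaviour occurs for the algorithms of [11] with relaxation parameter $1$, the identity as fixed point mapping, and weights $\alpha_m=O(1/m)$, started at a large index (Theorem 5.1).
- In the circle example, gradient projection converges on every mesh, but its path length on $n$ cells grows at least like $\log n$ (Theorem 6.1).

Informally, a switch at a zero of order $k$ of the switching function responds to a small force $F$ with speed of order $F^{(k+1)/k}$. Switches at triple zeros are thus much more mobile than switches at simple zeros. We let simple switches creep towards a limit, while triple switches record the ratios of their remaining distances. The triple switches in turn set the speeds of the simple ones, and this feedback need not be a gradient system.

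The proof borrows two classical ideas: comparison with travelling waves [6] and shadowing of asymptotic pseudotrajectories [3].

Section 2 contains preliminaries, Section 3 the main theorem and Section 4 examples. Sections 5 and 6 treat double inertial methods and discretized problems, and Section 7 concludes.

## 2. Preliminaries

The time interval is $I=[-\frac12,\frac12]$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms on $I$. For $a\in\mathbb R$, let $\chi_a$ be the indicator of $\{t\in I:t>a\}$. Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$, which is nondecreasing and $1$-Lipschitz. The projection onto the control box applies $\Pi$ pointwise to each component.

**Lemma 2.1.** [2, Theorem 2.9 and Section 5] *Let $J$ be a polynomial on a Euclidean space whose gradient is $L$-Lipschitz on a compact box. Every gradient projection sequence in this box with constant step $\eta\in(0,1/L)$ has finite length, and hence converges.*

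For a scalar control $v$, let $y_1,y_2,\dots$ be the terminal states of the chain of integrators $\dot y_1=v$, $\dot y_j=y_{j-1}$, started from zero. Thus

$$y_j=\int_I\frac{(\frac12-t)^{j-1}}{(j-1)!}\,v(t)\,dt.$$

Define

$$T(v)=\tfrac12-y_1,\qquad W_1(v)=y_2-\tfrac12y_1^2,\qquad W_3(v)=6y_4-6y_1y_3+3y_1^2y_2-\tfrac34y_1^4.$$

Since $T(\chi_a)=a$ for $a\in I$, we regard $T(v)$ as the switching time of $v$. The functional $W_1$ is a concave counterpart of the double integrator cost in [11, Example 5.1].

**Lemma 2.2.** *Let $0\le v\le1$, $T=T(v)$ and $k\in\{1,3\}$. Then*

$$W_k(v)=\int_I|t-T|^k|v-\chi_T|\,dt,\qquad\|v-\chi_T\|_1\le3W_k(v)^{1/(k+1)}.\tag{2.1}$$

*Moreover, with $\mu(v)=3\int_I(t-T)^2(v-\chi_T)\,dt$,*

$$-\nabla T=1,\qquad-\nabla W_1=t-T,\qquad-\nabla W_3=(t-T)^3+\mu(v).$$

*Proof.* Expanding $T-t=(\frac12-t)-y_1$ gives

$$W_k(v)=\int_I(T-t)^kv\,dt+\frac{(\frac12-T)^{k+1}}{k+1}=\int_I(T-t)^k(v-\chi_T)\,dt.$$

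The last integrand is nonnegative, which proves the identity in (2.1). Splitting at $|t-T|=\ell$ gives $\|v-\chi_T\|_1\le2\ell+W_k\ell^{-k}$ for every $\ell>0$, and the inequality follows. The gradients are obtained by differentiating the middle expression. □

## 3. Main results

Let $d\ge1$ and $Q=[-\frac12,\frac12]^d$. We impose the following conditions.

$(C_1)$ The vector field $V:\mathbb R^d\to\mathbb R^d$ is polynomial. On $Q$ it is $\frac1{400}$-Lipschitz and satisfies $|V_i|\le\frac14$.

$(C_2)$ There is a closed ball $B$, with centre $p$ and radius $3\varrho>0$, such that all forward solutions of $z'=V(z)$ starting in $B$ remain in $\frac12Q$.

Let $\varphi_\tau$ be the flow of $V\circ P_Q$. It agrees with the flow of $V$ inside $Q$, and $\varphi_\tau$ is $e^{|\tau|/400}$-Lipschitz. We write $\omega(q)$ for the $\omega$-limit set of $q$. Define the polynomials

$$\nu_0=1,\qquad\nu_i(z)=1+z_i-V_i(z)\quad(1\le i\le d),\qquad\kappa_i=\prod_{j\ne i}\nu_j\quad(0\le i\le d).$$

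On $Q$ we have $\kappa_i\ge4^{-d}$ and $\kappa_0/\kappa_i=\nu_i$.

The controls are $u=(v^0,\dots,v^d,\hat v^1,\dots,\hat v^d)\in H=L^2(I;\mathbb R^{2d+1})$, and $M$ consists of those with all components in $[0,1]$. Each $v^i$ drives a chain of two integrators and each $\hat v^i$ a chain of four. Put

$$\xi_i=T(v^i),\qquad z_i=T(\hat v^i),\qquad X=\sum_{i=0}^d\xi_i,\qquad R_i=\xi_i-(1+z_i)\xi_0\quad(1\le i\le d).$$

The cost is

$$J(u)=\frac16X^6+\frac12\sum_{i=1}^dR_i^2+\sum_{i=0}^d\kappa_i(z)W_1(v^i)+\sum_{i=1}^dW_3(\hat v^i).\tag{3.1}$$

This is a problem of the form (1.4), with $6d+2$ states and polynomial $\theta$. Let $G=\nabla J$, and let $L$ be a Lipschitz constant of $G$ on $\{u:\operatorname{dist}(u,M)\le1\}$.

$(C_3)$ The parameters satisfy $\Lambda\ge0$ and $0<\underline\eta\le\eta_m\le\bar\eta<1/L$.

**Algorithm 3.1.**

**Initialization:** Choose an integer $m_0\ge1$ and $s_{m_0}\in M$. Set $m=m_0$.

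**Step 1:** Compute $w_m=P_M(s_m-\eta_mGs_m)$.

**Step 2:** Choose any $s_{m+1}\in H$ such that

$$\|s_{m+1}-w_m\|\le\eta_m\|Gw_m-Gs_m\|+\Lambda/m.\tag{3.2}$$

Increase $m$ by one and return to Step 1.

**Remark 3.1.**

(i) Gradient projection and the three methods (1.3) satisfy (3.2) with $\Lambda=0$. This follows from nonexpansiveness of projections and the identity $w_m=P_{\mathcal T_m}(s_m-\eta_mGs_m)$. For these methods $m_0$ is only a label.

(ii) Let $V^\circ$ be any polynomial field whose forward orbits from some ball are uniformly bounded. Then $V(z)=aV^\circ(bz)$ satisfies $(C_1)$ and $(C_2)$ if we take $b$ large and then $a>0$ small.

Below, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $d,V,L,\underline\eta,\bar\eta,\Lambda$. They do not depend on $m_0$ or on the sequence.

The terminal state is Lipschitz in the $L^1$ norm of the control. Hence, for $u,u'\in M$,

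$$\|Gu'-Gu\|\le C\|u'-u\|_1,\qquad J(u')\le J(u)+\langle Gu,u'-u\rangle+C\|u'-u\|_1^2.\tag{3.3}$$

Put $R_0=-\sum_{i=1}^d(1+z_i)R_i$. By Lemma 2.2, the components of $-Gu$ for $u\in M$ are the switching functions

$$\sigma^i(t)=\kappa_i(z)(t-\xi_i)+X^5+R_i,\tag{3.4}$$

$$\hat\sigma^i(t)=(t-z_i)^3+\mu(\hat v^i)-\xi_0R_i+\sum_{j=0}^d\partial_i\kappa_j(z)W_1(v^j).\tag{3.5}$$

Each has exactly one real zero $t_*$. Since $|a^3-b^3|\ge|a-b|^3/4$, each satisfies

$$(t-t_*)\sigma(t)\ge c|t-t_*|^{k+1},\tag{3.6}$$

with $k=1$ in (3.4) and $k=3$ in (3.5).

**Lemma 3.1.** *The minimum of $J$ on $M$ is $0$. The set of minimizers equals $VI(M,G)$ and consists of the controls*

$$u^\star(z)=(\chi_0,\dots,\chi_0,\chi_{z_1},\dots,\chi_{z_d}),\qquad z\in Q.$$

*Proof.* All terms of (3.1) are nonnegative on $M$ and vanish at $u^\star(z)$. Every minimizer lies in $VI(M,G)$.

Conversely, let $u\in VI(M,G)$. Each component of $u$ equals $\chi_{t_*}$ for the corresponding zero $t_*$. Thus $\xi_i$ is the point of $I$ nearest to the zero of $\sigma^i$, and so $\xi_i\sigma^i(\xi_i)\le0$. Summing over $i$ gives $X^6+\sum_{i=1}^dR_i^2\le0$. Therefore $\xi_i=(1+z_i)\xi_0$ and $X=0$, which forces every $\xi_i$ to vanish. □

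**Lemma 3.2.** *Let $\sigma$ be a polynomial satisfying (3.6) with $k\in\{1,3\}$. Let $0\le v\le1$, $e\in L^2(I)$ and $\eta\in[\underline\eta,\bar\eta]$. Put*

$$\psi=\min\{|\sigma|,|v-\chi_{t_*}|\},\quad D=\int_I|\sigma|\psi,\quad A=D+\|e\|^2,\quad\Delta=\Pi(v+\eta\sigma+e)-v.$$

*(a) If $D\le1$, then $\int_I|t-t_*|^j|v-\chi_{t_*}|\le CD^{(j+1)/(2k+1)}$ for $0\le j\le k$.*

*(b) We have $\langle\sigma,\Delta\rangle\ge cD-C\|e\|^2$ and $\|\Delta\|_1\le CA^{(k+1)/(2k+1)}$.*

*(c) If $k=1$, $g\in\mathbb R$ and $\ell>0$, then*

$$\|\Pi(v+\eta\sigma+e)-\Pi(v+\eta(\sigma-g))\|_1\le C\big(\sqrt\ell\,\|e\|+\ell|g|+g^2+A/\ell\big).$$

*Proof.* (a) Let $0<\ell\le1$. Where $|t-t_*|>\ell$, we have $|\sigma|\ge c\ell^{k-j}|t-t_*|^j$ and $\psi\ge c\ell^k|v-\chi_{t_*}|$. The integral is therefore at most $2\ell^{j+1}+CD\ell^{j-2k}$. Take $\ell=D^{1/(2k+1)}$, or let $\ell\to0$ if $D=0$.

(b) Where $|e|\le\eta|\sigma|/2$, we have $\sigma\Delta\ge0$ and

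$$|\Delta|=\min\{|\eta\sigma+e|,|v-\chi_{t_*}|\}\asymp\psi.$$

Elsewhere $|\sigma|\le C|e|$ and $|\Delta|\le3|e|$. In both cases

$$\sigma\Delta\ge c|\sigma|\psi-Ce^2,\qquad\Delta^2+|\sigma\Delta|\le C(|\sigma|\psi+e^2).$$

The first inequality gives the first assertion. The second gives

$$\int_{|t-t_*|\le\ell}|\Delta|\le C\sqrt{\ell A},\qquad\int_{|t-t_*|>\ell}|\Delta|\le CA\ell^{-k}.\tag{3.7}$$

Take $\ell=A^{1/(2k+1)}$; the case $A=0$ is immediate.

(c) The set $|t-t_*|\le\ell$ contributes at most $C(\sqrt\ell\|e\|+\ell|g|)$, because $\Pi$ is $1$-Lipschitz. On its complement, bound the difference by $|\Delta|+|\Delta'|$, where $\Delta'=\Pi(v+\eta(\sigma-g))-v$. By (3.7), $\Delta$ contributes at most $CA/\ell$. Where also $|g|\le|\sigma|/2$, we have $|\Delta'|\le C\psi\le C|\sigma|\psi/\ell$. The remaining set has measure at most $C|g|$, and on it $|\Delta'|\le C|g|$. □

For $u\in M$, the sum of the quantities $D$ over all components is

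$$D(u)=\langle Gu,u-P_M(u-Gu)\rangle.$$

**Lemma 3.3.** *Let $u\in M$ have $|\xi_i|,|z_i|\le\frac25$ for all $i$. If $D=D(u)$ is sufficiently small, then for all $i$,*

$$W_1(v^i)\le CD^{2/3},\qquad W_3(\hat v^i)\le CD^{4/7},\qquad|\xi_0R_i|\le CD^{3/7}.$$

*Proof.* Consider a component $v$ whose switching function satisfies (3.6). Put $T=T(v)$ and $\ell=D^{1/(2k+1)}$. Lemma 3.2(a) gives $\|v-\chi_{t_*}\|_1\le C\ell$. If $t_*$ were outside $I$, this norm would be at least $\frac1{10}$. Hence $t_*\in I$ and $|T-t_*|\le C\ell$. Another use of Lemma 3.2(a) gives

$$\int_I|t-T|^j|v-\chi_T|\le C\ell^{j+1},\qquad0\le j\le k.$$

The case $j=k$ proves the first two bounds. The case $k=3$, $j=2$ gives $|\mu(\hat v^i)|\le CD^{3/7}$. Evaluating (3.5) at its zero now proves the third bound for $i\ge1$, and hence also for $i=0$. □

For a sequence generated by Algorithm 3.1, put

$$u_{m_0}=s_{m_0},\qquad u_{m+1}=w_m,\qquad b_m=\|s_m-u_m\|,\qquad A_m=D(u_m)+b_m^2.$$

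Whenever $b_m\le1$,

$$u_{m+1}=P_M(u_m-\eta_mGu_m+e_m)\quad\text{with}\quad\|e_m\|\le2b_m.\tag{3.8}$$

**Lemma 3.4.** *There are constants $C_1,C_2\ge1$ and $E_*>0$ with the following property. Put $E_m=J(u_m)+C_1b_m^2+C_2/m$ and $\beta=\bar\eta L<1$. If $E_n\le E_*$, then for all $m\ge n$ we have $A_m\le1$ and*

$$E_{m+1}\le E_m-cA_m,\tag{3.9}$$

$$|\xi_i(u_{m+1})-\xi_i(u_m)|\le CA_m^{2/3},\tag{3.10}$$

$$b_{m+1}\le\beta b_m+CA_m^{4/7}+\Lambda/m.\tag{3.11}$$

*Proof.* Suppose first that $A_m\le1$. Lemma 3.2(b) and (3.8) give (3.10) and $\|u_{m+1}-u_m\|_1\le CA_m^{4/7}$. Insert $Gu_m$ in (3.2) and use (3.3) to obtain (3.11). Convexity of the square, (3.3) and Lemma 3.2(b) then yield

$$b_{m+1}^2\le\beta b_m^2+C(A_m^{8/7}+m^{-2}),$$

$$J(u_{m+1})\le J(u_m)-cD(u_m)+Cb_m^2+CA_m^{8/7}.$$

Choosing $C_1$ and then $C_2$ large gives $E_{m+1}\le E_m-cA_m+CA_m^{8/7}$.

It remains to see that $A_m$ is small. Apply (3.3) on the segment from $u\in M$ to $P_M(u-Gu)$. Since $J\ge0$ on $M$,

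$$0\le J(u)-\lambda D(u)+C\lambda^2,\qquad0\le\lambda\le1.$$

Thus $D(u)\le C\sqrt{J(u)}$ when $J(u)\le1$, and so $A_m\le C\sqrt{E_m}$ when $E_m\le1$. For small $E_*$ the term $CA_m^{8/7}$ is absorbed, and the lemma follows by induction. □

The next lemma determines the speed of a simple switch, including its constant.

**Lemma 3.5.** *Let $v_0,\dots,v_N:I\to[0,1]$ be measurable and let $0<\delta\le\gamma/8$. Suppose that $h_m>0$, $2h_m\gamma^2\le\delta$ and $|\gamma_m-\gamma|\le\delta$ for $m<N$, and that*

$$\sum_{m<N}\big\|v_{m+1}-\Pi\big(v_m+h_m(t-T(v_m)+\gamma_m)\big)\big\|_1\le\delta.\tag{3.12}$$

*Put $\bar h=\sum_{m<N}h_m$ and $\ell_0=W_1(v_0)/\delta$. If $|T(v_0)|+\ell_0+3\gamma+3\gamma^2\bar h\le\frac12$, then*

$$\big|T(v_N)-T(v_0)+\tfrac98\gamma^2\bar h\big|\le\ell_0+3\gamma+9\gamma\delta\bar h.$$

*Proof.* For $\lambda>0$, let $\Phi(x)=\min\{1,(x_+/\lambda)^2\}$. If $[a,a+\lambda]\subset I$, then $T(\Phi(\cdot-a))=a+\frac23\lambda$. For $h>0$ and $s=h\lambda^2/2$,

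$$\Pi(\Phi(x)+hx)\le\Phi(x+s)\le\Pi(\Phi(x)+h(x+s)).\tag{3.13}$$

The left inequality is trivial for $x\le0$, and follows by expanding $(x+s)^2$ for $x>0$. The right one is trivial for $x+s\le0$ or $x\ge\lambda$. Otherwise it follows from $(x+s)^2\le x_+^2+2s(x+s)$.

We compare $v_m$ with the waves $\Phi_m=\Phi(\cdot-a_m)$, where $a_{m+1}=a_m-h_m\lambda^2/2$. For both choices below, the last hypothesis keeps $[a_m,a_m+\lambda]$ inside $I$.

*Upper wave.* Take $\lambda=\frac32(\gamma+3\delta)$ and $a_0=T(v_0)-\ell_0-\lambda$. Put $Y_m=\|(v_m-\Phi_m)_+\|_1$. By (2.1), $Y_0\le\delta$. If $Y_m\le2\delta$, then $T(v_m)\ge a_m+\gamma+\delta$, so

$$t-T(v_m)+\gamma_m\le t-a_m.$$

The left inequality of (3.13) gives

$$\Pi\big(v_m+h_m(t-T(v_m)+\gamma_m)\big)\le\Phi_{m+1}+(v_m-\Phi_m)_+.$$

Thus $Y_{m+1}-Y_m$ is at most the $m$th term of (3.12). By induction, $Y_m\le2\delta$ for all $m\le N$. Consequently

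$$T(v_N)\ge a_N\ge T(v_0)-\ell_0-3\gamma-(\tfrac98\gamma^2+9\gamma\delta)\bar h.$$

*Lower wave.* Take $\lambda=\frac32(\gamma-4\delta)$ and $a_0=T(v_0)+\ell_0$. Put $Y_m=\|(\Phi_m-v_m)_+\|_1$. Again $Y_0\le\delta$. If $Y_m\le2\delta$, then $T(v_m)\le a_m+\gamma-2\delta$, so

$$t-T(v_m)+\gamma_m\ge t-a_m+\delta\ge t-a_m+h_m\lambda^2/2.$$

The right inequality of (3.13) gives the same induction. Hence

$$T(v_N)\le a_N+\gamma\le T(v_0)+\ell_0+\gamma-(\tfrac98\gamma^2-9\gamma\delta)\bar h.\qquad\square$$

When $\xi_0(u)>0$, define $r(u)\in\mathbb R^d$ by $r_i=\xi_i/\xi_0-1$. Put $C_*=(2d+2)^6$. We call an index $n$ *regular* if

$$\xi_0(u_n)>0,\qquad1/n\le\xi_0(u_n)^8,\qquad E_n\le C_*\xi_0(u_n)^6.$$

**Lemma 3.6.** *Let $n$ be regular, and put $\xi=\xi_0(u_n)$, $r=r(u_n)$ and $\varepsilon=\xi^{1/200}$. Suppose that $r\in\frac12Q$ and that $\xi$ is sufficiently small. Then there is a regular index $n'$ with $n'-n\asymp\varepsilon^3\xi^{-9}$ such that*

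$$\xi_0(u_{n'})=\xi\big(1-\varepsilon^3+O(\varepsilon^4)\big),\qquad r(u_{n'})=r+\varepsilon^3V(r)+O(\varepsilon^4).\tag{3.14}$$

*Moreover, for $n\le m\le n'$,*

$$\xi_i(u_m)=\xi_i(u_n)+O(\varepsilon\xi),\qquad z(u_m)=r+O(\varepsilon).\tag{3.15}$$

*Proof.* Write $X_m=X(u_m)$, so that $\xi\le X_n\le(1+\frac54d)\xi$. Let $n'$ be the least index with

$$\sum_{m=n}^{n'-1}\eta_m\ge\Theta:=\frac{8\kappa_0(r)\varepsilon^3\xi}{9X_n^{10}}.$$

Then $n'-n\asymp\varepsilon^3\xi^{-9}$.

*Step 1: A priori bounds.* By (3.9), $\sum_{m\ge n}A_m\le C\xi^6$. For a finite set $\mathcal N$ of indices $m\ge n$, (3.10) and Hölder's inequality give

$$\sum_{m\in\mathcal N}|\xi_i(u_{m+1})-\xi_i(u_m)|\le C|\mathcal N|^{1/3}\xi^4.\tag{3.16}$$

This proves the first part of (3.15). For $1\le i\le d$ we have $|R_i(u_m)|\le\sqrt{2E_m}\le C\xi^3$ and $z_i=r_i-R_i/\xi_0$ at $u_m$. This proves the second part. In particular, Lemma 3.3 applies to $u_m$ for $n\le m\le n'$.

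*Step 2: Good intervals.* Put

$$\bar A=\varepsilon^{-12}\xi^{15},\qquad N=\lceil\varepsilon^{-10}\xi^{-5}\rceil.$$

We partition $\{n,\dots,n'-1\}$ from left to right, stopping when fewer than $N$ indices remain. Let $m$ be the first unused index. If $A_m>\bar A$, remove $\{m\}$ and call it bad. Otherwise remove $\{m,\dots,m+N-1\}$. Call this interval good if the mean of $A$ on it is at most $\bar A$, and bad otherwise.

The mean of $A$ on every bad piece exceeds $\bar A$. Hence the number of indices outside good intervals is at most

$$N+C\xi^6/\bar A\le C\varepsilon^{12}\xi^{-9}.$$

These indices contribute $O(\varepsilon^9\Theta)$ to $\sum\eta_m$. By (3.16), they contribute $O(\varepsilon^4\xi)$ to the displacement of each $\xi_i$.

*Step 3: Motion on a good interval.* Fix a good interval and $i\in\{0,\dots,d\}$. All sums in this step are over that interval. Put

$$h_m=\eta_m\kappa_i(z(u_m)),\qquad\gamma_m=\frac{X_m^5}{\kappa_i(z(u_m))},\qquad\gamma=\frac{X_n^5}{\kappa_i(r)},\qquad g_m=R_i(u_m).$$

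By (3.4), at $u_m$ we have $\eta_m(\sigma^i-g_m)=h_m(t-\xi_i+\gamma_m)$. By (3.15), $\gamma_m=\gamma+O(\varepsilon\xi^5)$. By Lemma 3.3, $|g_m|\le CA_m^{3/7}/\xi$.

Concavity gives $\sum A_m^a\le N\bar A^a$ for $0<a\le1$. At the first index of the interval, $b_m\le\bar A^{1/2}$. Summing (3.11) therefore gives

$$\sum b_m\le C\big(\bar A^{1/2}+N\bar A^{4/7}+N\xi^8\big)\le C\varepsilon^{-17}\xi^3.$$

With $\ell=\varepsilon^{-23}\xi^5$, we obtain

$$\sqrt\ell\sum b_m\le C\varepsilon^{-29}\xi^{11/2},\qquad\ell\sum|g_m|\le C\varepsilon^{-39}\xi^{38/7},$$

$$\sum g_m^2\le C\varepsilon^{-21}\xi^{41/7},\qquad\ell^{-1}\sum A_m\le C\varepsilon\xi^5.$$

Since $\xi=\varepsilon^{200}$, all four quantities are $O(\varepsilon\xi^5)$. By (3.8) and Lemma 3.2(c), the components $v^i$ of the $u_m$ satisfy (3.12) with $\delta=C'\varepsilon\xi^5$, for a sufficiently large constant $C'$.

At the first index, Lemma 3.3 gives $W_1(v^i)\le C\varepsilon^{-8}\xi^{10}$, so $\ell_0\le C\varepsilon^{-9}\xi^5$. Also $\gamma\asymp\xi^5$ and $\gamma^2\bar h\asymp\varepsilon^{-10}\xi^5$. Thus all hypotheses of Lemma 3.5 hold for small $\xi$, and its error bound is $O(\varepsilon\gamma^2\bar h)$. The displacement of $\xi_i$ over the interval is therefore

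$$-\frac{9X_n^{10}}{8\kappa_i(r)}\big(1+O(\varepsilon)\big)\sum\eta_m.$$

*Step 4: Conclusion.* Adding all pieces and using $\kappa_0/\kappa_i=\nu_i$, we get

$$\xi_i(u_{n'})=\xi_i(u_n)-\varepsilon^3\xi\,\nu_i(r)+O(\varepsilon^4\xi).$$

Since $\nu_0=1$ and $1+r_i-\nu_i(r)=V_i(r)$, this is (3.14).

Put $\xi'=\xi_0(u_{n'})$. Then $n'\ge c\varepsilon^3\xi^{-9}\ge(\xi')^{-8}$. By Step 2 a good interval exists, and at its first index $m$ we have $A_m\le\bar A\le\xi^{14}$. Lemma 3.3, (3.9) and (3.15) give

$$E_{n'}\le E_m\le\tfrac16X_m^6+C\xi^8\le C_*(\xi')^6.$$

Hence $n'$ is regular. □

Our set of initial controls is

$$U(m_0)=\Big\{u\in M:\ \tfrac12<m_0^{1/9}\xi_0(u)<2,\ \ |r(u)-p|<2\varrho,\ \ J(u)<\tfrac12C_*\xi_0(u)^6\Big\}.$$

**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$, and let $m_0$ be sufficiently large in terms of the data in these conditions. Then $U(m_0)$ is nonempty and relatively open in $M$. For every sequence generated by Algorithm 3.1 with $s_{m_0}\in U(m_0)$, there are $q\in B$ and real numbers $\tau_m$ such that:*

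*(i) $J(w_m)\asymp m^{-2/3}$ and $\operatorname{dist}(s_m,M)\le1$ for all $m\ge m_0$.*

*(ii) For all $m\ge m_0$, we have $\tau_m=\frac19\log(m/m_0)+O(1)$ and*

$$|\tau_{m+1}-\tau_m|+\big\|s_m-u^\star(\varphi_{\tau_m}(q))\big\|\le Cm^{-1/3600}.$$

*(iii) The sets of weak and of strong cluster points of $\{s_m\}$ both equal $u^\star(\omega(q))$.*

*If the method makes every $w_m$ a continuous function of $s_{m_0}$, then some $s_{m_0}\in U(m_0)$ gives $q=p$.*

*Proof.* We establish four claims.

**Claim 1.** *The set $U(m_0)$ is open and nonempty, and $m_0$ is regular.*

Openness follows from continuity. Put $\xi=m_0^{-1/9}$. For $|a-p|\le\varrho$, define $u^a\in M$ by

$$v^0=\chi_\xi,\qquad v^i=\chi_{(1+a_i)\xi},\qquad\hat v^i=\chi_{a_i}\quad(1\le i\le d).$$

Then $r(u^a)=a$ and $J(u^a)=X^6/6\le C_*\xi^6/6$, so $u^a\in U(m_0)$.

For any start in $U(m_0)$, we have $b_{m_0}=0$ and $1/m_0\le2^9\xi_0(u_{m_0})^9$. Thus $m_0$ is regular when it is large. Also $r(u_{m_0})\in B\subset\frac12Q$.

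**Claim 2.** *Lemma 3.6 can be iterated indefinitely.*

Let $n_0=m_0<n_1<\cdots$ be the indices it produces, as long as it applies. Put

$$\tau_m=\log\frac{\xi_0(u_{m_0})}{\xi_0(u_m)},\qquad\tau^j=\tau_{n_j},\qquad r^j=r(u_{n_j}),\qquad q^j=\varphi_{-\tau^j}(r^j).$$

The value of $\varepsilon$ at $n_j$ is $\varepsilon_j=\varepsilon_0e^{-\tau^j/200}$. By (3.14), $\tau^{l+1}-\tau^l=\varepsilon_l^3+O(\varepsilon_l^4)$ and

$$|r^{l+1}-\varphi_{\tau^{l+1}-\tau^l}(r^l)|\le C\varepsilon_l(\tau^{l+1}-\tau^l).$$

For $j\le l$, apply $\varphi_{\tau^j-\tau^{l+1}}$ to these two points. Its Lipschitz bound gives

$$|\varphi_{\tau^j}(q^{l+1})-\varphi_{\tau^j}(q^l)|\le C\varepsilon_j\int_{\tau^l}^{\tau^{l+1}}e^{-(\tau-\tau^j)/400}\,d\tau.\tag{3.17}$$

Summing with $j=0$ gives $|q^{l+1}-r^0|\le C\varepsilon_0\le\varrho$ for large $m_0$. Hence $q^{l+1}\in B$. By $(C_2)$, $r^{l+1}=\varphi_{\tau^{l+1}}(q^{l+1})$ lies in $\frac12Q$. Since $\xi_0$ has decreased, Lemma 3.6 applies again.

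**Claim 3.** *Statements (i) and (ii) hold.*

By Lemma 3.6,

$$\xi_0(u_{n_{j+1}})^{-9}-\xi_0(u_{n_j})^{-9}\asymp n_{j+1}-n_j.$$

Summing and using (3.15) gives $\xi_0(u_m)\asymp X(u_m)\asymp m^{-1/9}$. This yields the formula for $\tau_m$. For $n_j\le m\le n_{j+1}$,

$$\tfrac16X(u_m)^6\le J(u_m)\le E_m\le E_{n_j}\le Cm^{-2/3}.\tag{3.18}$$

Together with $b_m\le1$, this proves (i).

By (3.17), $q^l$ converges to some $q\in B$, with $|q-r^0|\le\varrho$ and $|\varphi_{\tau^j}(q)-r^j|\le C\varepsilon_j$. For $n_j\le m\le n_{j+1}$, (3.15) gives $\tau_m=\tau^j+O(\varepsilon_j)$ and $z(u_m)=r^j+O(\varepsilon_j)$. Since $\varepsilon_j\asymp m^{-1/1800}$,

$$|\tau_{m+1}-\tau_m|+|z(u_m)-\varphi_{\tau_m}(q)|\le Cm^{-1/1800}.\tag{3.19}$$

Now (2.1), (3.18), (3.19) and $\xi_i(u_m)=O(m^{-1/9})$ give

$$\|u_m-u^\star(\varphi_{\tau_m}(q))\|_1\le Cm^{-1/1800}.$$

On $M$ we have $\|u-u'\|^2\le C\|u-u'\|_1$. Also $b_m\le Cm^{-1/3}$ by (3.18). This proves (ii).

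**Claim 4.** *Statement (iii) and the last assertion hold.*

The map $u^\star$ is continuous on $Q$. By (ii), $\{s_m\}$ is relatively compact, so its weak and strong cluster points coincide. Since $\tau_m\to\infty$ and $\tau_{m+1}-\tau_m\to0$, the cluster set of $\varphi_{\tau_m}(q)$ is $\omega(q)$. This proves (iii).

Assume continuous dependence, and let $q(a)$ be the point obtained from the start $u^a$. By (3.19),

$$|\varphi_{-\tau_m}(z(u_m))-q(a)|\le Ce^{|\tau_m|/400}m^{-1/1800}\le Cm^{-1/3600},$$

uniformly in $a$. Hence $q(a)$ is continuous. Since $|q(a)-a|\le\varrho$, the map $a\mapsto p+a-q(a)$ sends the ball $|a-p|\le\varrho$ into itself. Brouwer's theorem gives a point with $q(a)=p$. □

## 4. Examples

The map $u^\star$ is a homeomorphism onto its image, so the cluster set in Theorem 3.1 is a copy of $\omega(q)$.

**Example 4.1.** Let $d=2$, $V(z)=\frac1{400}(-z_2,z_1)$, $p=(\frac18,0)$ and $\varrho=\frac1{48}$. Every orbit starting in $B$ is a circle of radius between $\frac1{16}$ and $\frac3{16}$, so $(C_1)$ and $(C_2)$ hold. Problem (3.1) has five inputs, fourteen states and a terminal cost of degree six.

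Under $(C_3)$ and for large $m_0$, each of the four methods in Remark 3.1(i) has a whole circle of cluster points from every start in $U(m_0)$. The controls do not converge weakly, and even the terminal states do not converge. This answers the question of Section 1.

**Example 4.2.** Let $d=2n$, and let $V$ rotate the $n$ coordinate planes with rationally independent frequencies in $(0,\frac1{400}]$. Take $p=(\frac18,0,\dots,\frac18,0)$ and $\varrho=\frac1{48}$. By Kronecker's theorem, every sequence in Theorem 3.1 has an $n$-dimensional torus of cluster points.

**Example 4.3.** The Lorenz system with parameters $(10,28,8/3)$ is polynomial and has arbitrarily large forward invariant ellipsoids. Tucker [19] proved that it has a strange attractor, which contains a dense forward orbit. Rescale the system as in Remark 3.1(ii), and take $p$ on this orbit.

Gradient projection with a constant step $\eta\in(0,1/L)$ depends continuously on its starting point. By Theorem 3.1, for some initial control its three switching times $z(s_m)$ accumulate exactly on the rescaled Lorenz attractor. Embeddings of general dynamics are familiar for conservative systems [17]. Here they occur in a descent method whose cost tends to the global minimum.

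## 5. Application to double inertial viscosity methods

Let $K_1,K_2:H\to H$ be nonexpansive and let $f:H\to H$ be a contraction. With relaxation parameter $1$ and the identity as fixed point mapping, the recursion of [11, Algorithm 3.1] is

$$\begin{cases}
s_m=x_m+\phi_m(K_1x_m-K_1x_{m-1}),\\
\tilde s_m=x_m+\tilde\phi_m(K_2x_m-K_2x_{m-1}),\\
w_m=P_M(s_m-\eta_mGs_m),\\
\hat x_m=P_{\mathcal T_m}(s_m-\eta_m\delta_mGw_m),\\
x_{m+1}=\alpha_mf(\tilde s_m)+(1-\alpha_m)\hat x_m.
\end{cases}\tag{5.1}$$

Here $d_m=s_m-w_m-\eta_m(Gs_m-Gw_m)$ and $\delta_m=\langle s_m-w_m,d_m\rangle/\|d_m\|^2$, with $\delta_m=0$ if $d_m=0$. If $\alpha_m=O(1/m)$, the inertial rules of [11] imply, for some $\Lambda_0$,

$$0\le\alpha_m,\ \ \phi_m\|x_m-x_{m-1}\|,\ \ \tilde\phi_m\|x_m-x_{m-1}\|\le\Lambda_0/m.\tag{5.2}$$

**Theorem 5.1.** *Assume $(C_1)$, $(C_2)$, (5.2) and the step size bounds in $(C_3)$. Apply (5.1) to problem (3.1), starting at a sufficiently large index $m_0$ with $x_{m_0-1}=x_{m_0}\in U(m_0)$. Then conclusions (i)–(iii) of Theorem 3.1 hold and $\|x_m-s_m\|\to0$. The same is true with $f(x_m)$ or $f(s_m)$ in place of $f(\tilde s_m)$.*

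*Proof.* We prove (3.2) by induction, with a constant $\Lambda$ depending only on $d$, $f$ and $\Lambda_0$. Suppose it holds before index $m$. Continuing the finite sequence by gradient projection and applying Theorem 3.1(i) shows that $\operatorname{dist}(s_m,M)\le1$. Hence $\eta_m\|Gs_m-Gw_m\|\le\|s_m-w_m\|$, and so $\delta_m\ge0$.

Put $a_m=s_m-\eta_mGs_m-w_m$. Then $P_{\mathcal T_m}(w_m+\delta_ma_m)=w_m$ and

$$s_m-\eta_m\delta_mGw_m=(w_m+\delta_ma_m)+(s_m-w_m-\delta_md_m).$$

The vector $\delta_md_m$ is the orthogonal projection of $s_m-w_m$ onto the span of $d_m$. Therefore

$$\|\hat x_m-w_m\|\le\|s_m-w_m-\delta_md_m\|\le\|s_m-w_m-d_m\|=\eta_m\|Gs_m-Gw_m\|.$$

For $m_0\ge\Lambda_0$, the points $s_m,x_m,\tilde s_m,\hat x_m$ thus lie in a ball whose radius depends only on $d$. In each of the three variants, $\|x_{m+1}-\hat x_m\|\le C_f\alpha_m$, where $C_f$ depends only on $d$ and $f$. Since $\|s_{m+1}-x_{m+1}\|\le\Lambda_0/m$, inequality (3.2) holds with $\Lambda=(1+C_f)\Lambda_0$. □

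**Remark 5.1.** The self-adaptive rule of [11] has the form

$$\eta_{m+1}=\min\Big\{\mu_m\frac{\|s_m-w_m\|}{\|Gs_m-Gw_m\|},\ \eta_m+p_m\Big\},\qquad\mu_m\ge\mu_*>0,\quad p_m\ge0.$$

It is covered when the initial step $\eta$ satisfies $\eta+\sum p_m<1/L$. Indeed, the induction above gives $\min\{\eta,\mu_*/L\}\le\eta_m\le\eta+\sum_j p_j$. There is no conflict with [11], whose theorems assume pseudo-monotonicity. Theorem 5.1 shows that this assumption cannot be replaced by polynomial gradient structure.

## 6. Application to discretized control problems

Let $H_n$ consist of the controls that are constant on each of $n$ equal subintervals of $I$. Gradient projection for the restriction of $J$ to $M\cap H_n$ is

$$s_{m+1}=P_M(s_m-\eta P_{H_n}Gs_m).\tag{6.1}$$

**Theorem 6.1.** *Consider Example 4.1 and fix $\eta\in(0,1/L)$. There is a nonempty relatively open set $U\subset M$ with the following property. For every $u\in U$ and every $n$, the iteration (6.1) started at $P_{H_n}u$ converges. However, for all sufficiently large $n$,*

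$$\sum_m\|s_{m+1}-s_m\|\ge c\log n.$$

*Proof.* Convergence follows from Lemma 2.1. The functions (3.4) and (3.5) are Lipschitz in $t\in I$, uniformly over $M$. Hence $\|P_{H_n}Gs-Gs\|\le C_0/n$ on $M$ for a constant $C_0$. Take $\Lambda=\eta C_0$ and $U=U(m_0)$ with $m_0$ large, and label the first iterate by $m_0$.

For large $n$, we have $P_{H_n}u\in U$, and (6.1) satisfies (3.2) for $m_0\le m<n$. Continue this finite sequence by exact gradient projection and apply Theorem 3.1(ii).

For $m_0\le m\le n$, the point $z(s_m)$ is within $Cm_0^{-1/3600}$ of $\varphi_{\tau_m}(q)$. The latter moves by uniformly small steps on a circle of radius at least $\frac1{16}$, through a net angle

$$\frac{\log(n/m_0)}{3600}+O(1).$$

For large $m_0$, each half turn displaces $z(s_m)$ by at least $\frac1{16}$. Since $z$ is $1$-Lipschitz on $H$, the length bound follows. □

## 7. Conclusions

Polynomial data do not force convergence of projection methods in optimal control. This remains so when the system is linear and time-invariant and every stationary control is bang-bang and globally optimal. For the problems (3.1), the switching times follow a prescribed polynomial flow satisfying $(C_1)$ and $(C_2)$, on a logarithmic time scale.

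The construction uses several inputs, a nonconvex cost, and switching functions with triple zeros at the optimal controls. It concerns an open set of initial controls, not every initial control. The constants have not been optimized, and we make no claim that the oscillations are visible at practical iteration counts. We have not decided whether the same behaviour occurs with a single input, or for the other relaxation parameters in [11].

## References

1. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
2. H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods, *Math. Program.*, **137** (2013), 91–129.
3. M. Benaïm, M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, *J. Dynam. Differential Equations*, **8** (1996), 141–176.
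4. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
5. J. C. Dunn, Global and asymptotic convergence rate estimates for a class of projected gradient processes, *SIAM J. Control Optim.*, **19** (1981), 368–400.
6. P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, *Arch. Ration. Mech. Anal.*, **65** (1977), 335–361.
7. A. Haraux, M. A. Jendoubi, The Łojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework, *J. Funct. Anal.*, **260** (2011), 2826–2842.
8. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
9. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
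10. S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in: *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, 115–117.
11. A. E. Ofem, J. A. Abuchu, G. C. Ugwunnadi, H. A. Nabwey, A. Adamu, O. K. Narain, Double inertial steps extragadient-type methods for solving optimal control and image restoration problems, *AIMS Mathematics*, **9** (2024), 12870–12905.
12. J. Palis, W. de Melo, *Geometric theory of dynamical systems*, New York: Springer, 1982.
13. P. Poláčik, K. P. Rybakowski, Nonconvergent bounded trajectories in semilinear heat equations, *J. Differential Equations*, **124** (1996), 472–494.
14. J. Preininger, P. T. Vuong, On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions, *Comput. Optim. Appl.*, **70** (2018), 221–238.
15. A. Scagliotti, A gradient flow equation for optimal control problems with end-point cost, arXiv:2107.00556.
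16. L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, *Ann. of Math.*, **118** (1983), 525–571.
17. T. Tao, On the universality of potential well dynamics, *Dyn. Partial Differ. Equ.*, **14** (2017), 219–238.
18. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
19. W. Tucker, A rigorous ODE solver and Smale's 14th problem, *Found. Comput. Math.*, **2** (2002), 53–117.
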